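# Multiplicative algorithms for entropy maximization: polynomial bounds, and an exponential lower bound for greedy coordinate selection

Claude

*Autonomous unpublished manuscript*

The dual multiplicative algorithm is studied for maximizing the Boltzmann, Fermi-Dirac or Bose-Einstein entropy under linear inequalities with a nonnegative matrix. An explicit stepsize is found for which it converges from every positive point, without regularity assumptions. For a smaller explicit stepsize, simultaneous and random updates of the multipliers have polynomial complexity. Updating only the multiplier with the largest complementarity residual is shown to be exponentially slow in the worst case, even for nondegenerate, polynomially conditioned problems and a uniform initial point. The polynomial rules are determined among all greedy rules that weight a partial derivative by a power of its multiplier, the power depending on the sign of the derivative.

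## 1. Introduction

Multiplicative iterations preserve positivity without projections, and have long been used for this reason (see, for example, Eggermont, 1990). In the paper cited below as [P], Popkov applied them to the complementarity conditions of a convex program. Under nondegeneracy assumptions he showed that every compact set of initial points admits a stepsize giving convergence. The stepsize and the number of steps were not estimated.

For entropy maximization, [P] also tested a dual algorithm and a coordinate-wise modification that gives priority to the largest complementarity residual. The experiments suggested that the initial point matters little and that the modification is faster. Algorithms that change only variables selected by feedback were developed in Popkov (2006).

The theory of additive methods supports such selection. There the greedy (Gauss-Southwell) rule has guarantees at least as good as those of random selection (Nutini et al., 2015; see also Tseng, Yun, 2009). Greedy scaling for entropic transportation problems, whose multipliers have no sign constraints, is polynomial too (Altschuler, Weed, Rigollet, 2017; Lin, Ho, Jordan, 2019). For steps with an exponential factor, relative smoothness gives the rate $O(1/s)$ under simultaneous updates (Bauschke, Bolte, Teboulle, 2017) and under random ones (Hanzely, Richtárik, 2021). Estimates for greedy Bregman steps, such as those of Gao et al. (2019), concern stationarity measures.

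In this paper we show that the advantage of greedy selection is reversed for multiplicative algorithms. Let $r$ be the number of constraints and let $\rho$ be the logarithmic parameter (8) of the data. The results are as follows.

- (i) The simultaneous algorithm converges from every positive point if its stepsize satisfies $\gamma\le1/(1+\rho)$. For $\gamma>2/\rho$ the solution can be unstable (Theorem 3.1).
- (ii) With $\gamma=1/(24r\rho^2)$ it reaches relative accuracy $\epsilon$ in the dual objective within $O(r\rho^2\ell/\epsilon)$ steps, where $\ell$ depends logarithmically on the initial point. Random selection also has an explicit $O(1/s)$ bound (Theorem 3.2).
- (iii) Changing only the coordinate with the largest residual can require $2^{\Omega(r)}$ steps to halve the initial error. On the same problems, with the same start and stepsize, random selection needs polynomially many (Theorem 4.2).
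- (iv) Suppose a greedy rule weights positive derivatives by $\lambda_k^p$ and negative ones by $\lambda_k^q$, where $p>0$, $q\ge0$. It is polynomial if $q<p$. In the worst case it is at least exponential if $q=p$, and at least doubly exponential if $q>p$ (Theorems 4.1 and 4.2).

The main results are (iii) and (iv). We know of no earlier superpolynomial separation between greedy and random selection for multiplicative coordinate descent on convex problems. Formula (27) of [P] can also be read as updating all other coordinates after the selected one; our lower bounds concern one change per step.

Results (i) and (ii) concern the unmodified iteration of [P]. Methods with truncated or otherwise modified steps have bounds polylogarithmic in $r$ for the related packing and covering programs (Awerbuch, Khandekar, 2009; Allen-Zhu, Orecchia, 2015; Diakonikolas, Kornowski, 2026). Our upper bounds use the Lyapunov function of [P] and the separable majorization of De Pierro (1993). Large multiplicative factors are charged to the growth of $\ln\lambda_k$, as in Orseau, Lattimore, Legg (2017).

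## 2. Problem statement

The entropy maximization problem is

$$\sum_{n=1}^mH_n(x_n)\to\max,\qquad Tx\le1,\quad x\ge0.\tag{1}$$

Here $T=(t_{kn})$ is a nonnegative $(r\times m)$ matrix with no zero rows or columns, and

$$H_n(0)=0,\qquad H_n'(x)=\ln(b_n/x-\sigma_n),\qquad b_n>0,\quad\sigma_n>-1.$$

The cases $\sigma_n=0$, $\sigma_n>0$ and $\sigma_n<0$ give the Boltzmann, Fermi-Dirac and Bose-Einstein entropies. In the second case $x_n\le b_n/\sigma_n$. Neither full rank nor strict complementarity is assumed.

For $v\ge0$, the maximizer and the maximum of $H_n(x)-vx$ are

$$X_n(v)=\frac{b_n}{e^v+\sigma_n},\qquad h_n(v)=\int_v^\infty X_n(t)\,dt.\tag{2}$$

The dual problem is therefore to minimize on $R^r_+$ the convex function

$$\phi(\lambda)=\sum_{k=1}^r\lambda_k+\sum_{n=1}^mh_n(v_n),\qquad v=T^\top\lambda.\tag{3}$$

Put $x_n(\lambda)=X_n(v_n)$ and $F(\lambda)=Tx(\lambda)$. The partial derivatives of $\phi$ are $g_k=1-F_k$, and its minimizers are characterized by

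$$\lambda_k^*\ge0,\quad g_k(\lambda^*)\ge0,\quad\lambda_k^*g_k(\lambda^*)=0,\qquad k\in\overline{1,r}.\tag{4}$$

Minimizers exist because

$$\sum_k\lambda_k\le\phi(\lambda).\tag{5}$$

Each of them gives the solution $x^*=x(\lambda^*)$ of (1). We write $\phi^*=\min\phi>0$, $E(\lambda)=\phi(\lambda)-\phi^*$ and $E_s=E(\lambda^s)$.

Starting from $\lambda^0>0$, the multipliers are changed by the formula

$$\lambda_k^{s+1}=\lambda_k^s\bigl(1-\gamma g_k(\lambda^s)\bigr).\tag{6}$$

The *simultaneous* algorithm, which is algorithm (25) of [P], applies (6) to all $k$. The *random* algorithm applies it to one index, drawn uniformly and independently at each step.

For $p>0$ and $q\ge0$ define the scores

$$S_k=\begin{cases}\lambda_k^pg_k,&g_k\ge0,\\ \lambda_k^q|g_k|,&g_k<0.\end{cases}\tag{7}$$

A *$(p,q)$-greedy* algorithm applies (6) to one index with $S_k\ge0.99\max_iS_i$. Our results hold for every such choice, including exact maximization. The rule of [P] has $p=q=1$. The rule $p=q=1/2$ maximizes the first-order decrease $\gamma\lambda_kg_k^2$ of $\phi$.

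The stepsizes will be expressed through

$$\rho=\max\Bigl\{1,\ \max_k\ln\sum_nt_{kn}A_n\Bigr\},\qquad A_n=\frac{b_n}{\min\{1,1+\sigma_n\}}.\tag{8}$$

Since $X_n\le A_n$, we have $0<F_k\le e^\rho$.

## 3. Convergence of the algorithm

**LEMMA 3.1** *Let $0<\gamma\le1/(1+\rho)$. If $\lambda^+$ is obtained from $\lambda>0$ by applying (6) to the indices of a set $I$, then*

$$\phi(\lambda^+)\le\phi(\lambda)-\frac\gamma4\sum_{k\in I}\lambda_k\min\{1,g_k(\lambda)^2\}.\tag{9}$$

For a minimizer $\lambda^*$, with the convention $0\ln0=0$, let

$$V(\lambda)=\sum_k\Bigl(\lambda_k-\lambda_k^*+\lambda_k^*\ln\frac{\lambda_k^*}{\lambda_k}\Bigr)\ge0.$$

**LEMMA 3.2** *Let $0<\gamma\le1/(1+\rho)$, and let $\Delta V$ be the increment of $V$ in a simultaneous step from $\lambda>0$.*

*(a) If $\gamma\rho\max_kF_k(\lambda)\le1$, then $\Delta V\le-\gamma E(\lambda)$.*

*(b) If $5\gamma\rho\le1$, then $\Delta V\le2\gamma\rho E(\lambda)$.*

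The proofs of all lemmas are given in the Appendix.

**THEOREM 3.1** *If $0<\gamma\le1/(1+\rho)$, the simultaneous algorithm converges from every $\lambda^0>0$ to a minimizer of $\phi$, and $E_s=o(1/s)$. For every $\rho\ge1$ there is a problem whose minimizer is a repelling fixed point for all $\gamma>2/\rho$.*

**Proof** 1. By (5) and (9), the iterates are bounded and

$$\lambda_k^sg_k(\lambda^s)\to0,\qquad k\in\overline{1,r}.\tag{10}$$

Hence $v^{s+1}-v^s\to0$. If two limit points $\lambda,\lambda'$ have the same support, both gradients vanish on it, and

$$0=\langle g(\lambda)-g(\lambda'),\lambda-\lambda'\rangle=\sum_n\bigl(X_n(v_n')-X_n(v_n)\bigr)(v_n-v_n').$$

The functions $X_n$ strictly decrease, so $v=v'$. Thus $v^s$ has finitely many limit points, and since its increments vanish, it converges. So does $g(\lambda^s)$. If some $g_k$ had a negative limit, then $\lambda_k^s$ would eventually be nondecreasing, contrary to (10). All limit points therefore satisfy (4).

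2. For large $s$ we now have $F_k(\lambda^s)\le1+1/\rho\le1/(\gamma\rho)$. Take a limit point as $\lambda^*$. By Lemma 3.2(a), $V(\lambda^s)$ is eventually nonincreasing and $\sum_sE_s<\infty$. Since $V$ tends to zero along a subsequence, $\lambda^s\to\lambda^*$. Since $E_s$ is monotone, $sE_s\to0$.

3. Take $r=m=1$, $t_{11}=1$, $\sigma_1=0$, $b_1=e^\rho$. Then $\lambda^*=\rho$, and the derivative of the map (6) at this point is $1-\gamma\rho$. ∎

We measure the initial point by

$$\ell=1+\ln\frac{\phi(\lambda^0)}{\min\{\phi^*,\lambda_1^0,\dots,\lambda_r^0\}}.$$

**THEOREM 3.2** *Let $\gamma>0$ and $\gamma\rho\min\{e^\rho,24r\rho\}\le1$. For the simultaneous algorithm,*

$$E_s\le\frac{2\ell\,\phi(\lambda^0)}{\gamma s},\qquad s\ge1,\tag{11}$$

*and $E_s\le\epsilon\phi^*$ whenever $0<\epsilon\le1$ and $s\ge240\ell/(\gamma\epsilon)$. For the random algorithm, the expectation of $E_s$ is at most $r$ times the right-hand side of (11).*

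**Proof** 1. The hypothesis implies $\gamma\le1/(1+\rho)\le1/2$. By (5) and (9), the function

$$W(\lambda)=\frac1{4r}\sum_k\ln\frac{\phi(\lambda^0)}{\lambda_k}$$

is nonnegative at all iterates. We claim that the increments in a simultaneous step satisfy

$$\Delta V+E\,\Delta W\le-\gamma E/2.\tag{12}$$

Every factor in (6) is at least $e^{-2\gamma}$, so $\Delta W\le\gamma/2$. If $\gamma\rho\max_kF_k\le1$, Lemma 3.2(a) gives (12).

Otherwise $\gamma\rho e^\rho>1$, and so $\gamma\le1/(24r\rho^2)$. One of the factors exceeds $1-\gamma+1/\rho\ge e^{1/(2\rho)}$. Hence

$$\Delta W\le\frac\gamma2-\frac1{8r\rho}\le\frac\gamma2-3\gamma\rho,$$

and (12) follows from Lemma 3.2(b).

2. Since $E_{s+1}\le E_s$, inequality (12) shows that the nonnegative function $V+EW$ decreases by at least $\gamma E_s/2$ at step $s$. By (5), at every iterate

$$V(\lambda)\le\phi(\lambda)+\phi^*\ln\frac{\phi(\lambda^0)}{\min_k\lambda_k}.\tag{13}$$

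The initial value of $V+EW$ is therefore at most $\ell\phi(\lambda^0)$, and summation gives (11).

The random algorithm also has $E_{s+1}\le E_s$. As $V$ and $W$ are separable, their conditional expected increments are $\Delta V/r$ and $\Delta W/r$. The same summation gives the last assertion.

3. Let $s_1$ be the first index with $E_{s_1}<8\phi^*$, and suppose that $s_1\ge1$. Write $V_s=V(\lambda^s)$. Dividing (12) by $E_s$ and summing over $s<s_1$, we obtain

$$\frac{\gamma s_1}2\le\frac\ell4+\frac{V_0}{E_0}+\sum_{s=1}^{s_1-1}V_s\Bigl(\frac1{E_s}-\frac1{E_{s-1}}\Bigr).$$

By (13), $V_s\le E_s+\phi^*(\ell+2\gamma s_1)$ for $s<s_1$. The right-hand side is thus at most

$$\frac\ell4+1+\ln\frac{E_0}{E_{s_1-1}}+\frac{\ell+2\gamma s_1}8\le\frac{11\ell}8+\frac{\gamma s_1}4.$$

So $\gamma s_1\le6\ell$, which also holds if $s_1=0$.

Now regard $\lambda^{s_1}$ as the initial point. Its objective value is at most $9\phi^*$, and its parameter is at most $\ell+2\gamma s_1\le13\ell$. Then (11) gives $E_s\le234\ell\phi^*/(\gamma(s-s_1))$, which proves the second assertion. ∎

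## 4. Results for the coordinate-wise algorithms

**THEOREM 4.1** *Let $0<\gamma\le1/(1+\rho)$ and $\lambda^0>0$. For every $(p,q)$-greedy algorithm, $E_s\to0$.*

*Suppose that $q<p$, and let $N\ge2$ be an upper bound for $r$, $\phi(\lambda^0)$, $1/\gamma$, $1/\epsilon$ and all $1/\lambda_k^0$. Then $E_s\le\epsilon$ for*

$$s\ge4N^{2+(1+2p)(4p+5)/(p-q)}.$$

**Proof** 1. Let $q\ge p$. By (9), the score of the selected index tends to zero. Then all scores do, so (10) holds, and part 1 of the proof of Theorem 3.1 applies.

2. Let $q<p$ and $\kappa=N^{-(4p+5)/(p-q)}$. Suppose that $E(\lambda)>\epsilon$ and all $\lambda_k\ge\kappa$; the latter is true initially. Convexity gives $E\le\sum_k\lambda_kg_k-\sum_k\lambda_k^*g_k$. So for some $k$, either $\lambda_kg_k\ge N^{-3}$ or $-g_k\ge N^{-3}$. In the first case $\lambda_k\ge N^{-3}$ and $g_k\ge N^{-4}$. In both cases the selected index $i$ has

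$$S_i\ge\kappa^qN^{-3p-5}=(N\kappa)^p.$$

If $g_i>0$, this gives $\lambda_i\ge2\kappa$, so all coordinates remain at least $\kappa$ after the step. Since $\lambda_i\le N$, we also have $|g_i|\ge\kappa^p$. By (9), the step decreases $\phi$ by at least $\kappa^{1+2p}/(4N)$. The total decrease is less than $N$. ∎

We now construct hard problems for fixed $0<p\le q$. Let $K=r-2$ be large, and number the multipliers $0,1,\dots,K+1$. The symbols $O$ and $o$ refer to $K\to\infty$ and are uniform over indices and iterates. Put

$$\tau=K^{-30-q-30/p},\qquad\zeta=\frac1{10K^2},\qquad\lambda^0=\Bigl(\frac1r,\dots,\frac1r\Bigr),\qquad y=r\tau\lambda.$$

All $y_k$ are initially equal to $\tau$. Define

$$(c_0,\dots,c_{K-1})=\begin{cases}(1,\,-1.05,\,0.1,\,0.1,\,-0.15,\,-\zeta,\dots,-\zeta),&q=p,\\(1,\,-1,\,-\zeta,\dots,-\zeta),&q>p.\end{cases}\tag{14}$$

Let $\alpha_0=1$ and $\alpha_d=c_d-c_{d-1}$ for $d\ge1$. Consider the affine functions

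$$\xi_i=\sum_{k=i}^K\alpha_{k-i}y_k-1,\quad i\in\overline{1,K};\qquad u=K^4\Bigl(\frac{y_0}\tau-1\Bigr)+3\sum_{k=1}^Ky_k,$$

and the quadratic function

$$Q(y)=\frac12\sum_{i=1}^K\xi_i^2+\frac K2u^2+\frac12(y_K+y_{K+1})^2.\tag{15}$$

The idea is that $y_1,y_2,\dots$ can become large only in this order. Before the rule selects $y_j$, it pushes $y_{j+1}$ below the level of $y_j$. The score needed for further progress therefore decays at least geometrically. Meanwhile the rule keeps selecting $y_{K+1}$, whose score decays only as a power of the number of steps.

For $q=p$ the push comes from the entry $-1.05$ in (14). This entry alone would make $Q$ exponentially ill-conditioned, and the two entries $0.1$ compensate for it. The entry $-0.15$ prevents the corresponding coordinates from growing out of turn. The variable $y_0$ serves to make $T$ nonnegative.

**LEMMA 4.1** *Fix one of the three entropy types. There is a constant $C$, independent of $r$, such that for every large $r$ some problem (1) of this type, with $m=3r-3$, has the following properties.*

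*(a) The matrix $T$ has rank $r$, and $\rho\le C$. The nonzero $t_{kn}$, the numbers $b_n$, $\phi^*$, $\phi(\lambda^0)$, $E(\lambda^0)$, $\lambda_k^*+g_k(\lambda^*)$, and the eigenvalues of $\nabla^2\phi(\lambda^*)$ all lie in $[r^{-C},r^C]$.*

*(b) For some $\omega>0$ we have $\phi(\lambda)=\mathrm{const}+\frac\omega{r\tau}\psi(y)$, so that $g_k=\omega G_k$ with $G_k=\partial\psi/\partial y_k$. On the cube $[0,K^4]^r$, the function $\psi-Q$ and its first and second partial derivatives are at most $\tau$ in absolute value, and*

$$\tfrac12(y_K+y_{K+1})\le G_{K+1}\le2(y_K+y_{K+1}).\tag{16}$$

*(c) The minimum of $\psi$ is $1/4+o(1)$, and*

$$L:=\max_k\lambda_k^*\frac{\partial^2\phi(\lambda^*)}{\partial\lambda_k^2}=(1+o(1))\frac{\omega K^9}\tau\le\frac1r.\tag{17}$$

We allow arbitrary, possibly adaptive, stepsizes

$$0<\gamma_s\le\frac3{2L}.\tag{18}$$

This range contains $(0,1]$. It extends to three quarters of the local stability limit $2/L$ of the coordinate steps.

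We say that an iterate belongs to *stage* $j$ if

$$K-j+\tfrac14<2\psi(y)\le K-j+\tfrac54.\tag{19}$$

Since $\psi(y^0)=K/2+o(1)$, the process starts in stage 1.

**LEMMA 4.2** *Run a $(p,q)$-greedy algorithm on this problem from $\lambda^0$ with stepsizes (18).*

*(a) The function $\psi$ does not increase, and $|g_k|=o(L)$ for all $k$. In particular, every factor in (6) is $1+o(1)$.*

*(b) Let $1\le j\le K/3$, and let $y$ be an iterate with $y_k\le\tau$ for all $k>j$. Then*

$$2\psi(y)\ge K-j+(y_j-1)^2-o(1).\tag{20}$$

*(c) Suppose in addition that $y$ belongs to stage $j$, and that the rule selects an index $i\ge1$ with $y_i\le2\tau$. Then*

$$G_k=-(1+o(1))\,c_{k-j},\qquad k\in\overline{j,K}.\tag{21}$$

**THEOREM 4.2** *Let $0<p\le q$. There is $c>0$ such that, for all large $r$, the following holds on the problem of Lemma 4.1. Every $(p,q)$-greedy algorithm started from $(1/r,\dots,1/r)$ with stepsizes (18) has*

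$$E_s>\frac{E_0}2\quad\text{for all}\quad s\le\begin{cases}2^{cr},&q=p,\\2^{2^{cr}},&q>p.\end{cases}$$

*With the stepsize $\gamma=e^{-\rho}/\rho$, which satisfies (18), the simultaneous algorithm halves the error in $r^{O(1)}$ steps. So does the random algorithm in expectation.*

**Proof** The last two assertions follow from Theorem 3.2 and Lemma 4.1(a).

For the lower bound, divide all scores by $\omega$ and put $J=\lfloor K/3\rfloor$. Write $w_k=\lambda_k^p$, and let $\eta_j$ be the value of $w_j$ at the first iterate of stage $j$. We show by induction that, for $j\le J$, this iterate satisfies

$$y_k\le\tau\quad\text{for all }k\ge j,\tag{22}$$

and, if $q=p$, also

$$w_k\ge0.9\eta_j\ \ (j<k\le K),\qquad w_{j+2}\le9\eta_j,\qquad w_{j+3}\le8\eta_j.\tag{23}$$

Both statements hold for $j=1$, because the initial coordinates are equal.

1. *During stage $j$, we have $w_j\ge\eta_j$ and no coordinate with $k>j$ increases.* Assume this up to the current step. Selecting an index below $j$ does not affect the claim.

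If $j$ is selected with $y_j\le2\tau$, then $G_j<0$ by (21), so $y_j$ grows. If it is selected with $y_j>2\tau$, it stays above $\tau$ by Lemma 4.2(a).

If an index $k>j$ is selected, then (21) holds. By (14) and (16), $G_k>0$ unless $q=p$ and $k\in\{j+2,j+3\}$. By (23), these two indices have scores at most $(0.9+o(1))\eta_j$, whereas $S_j\ge(1-o(1))\eta_j$. They cannot be selected, and the claim follows.

If $q=p$, a selected index with $j<k\le K$ satisfies $1.05w_k\ge(0.99-o(1))\eta_j$. Hence the bounds $w_k\ge0.9\eta_j$ also survive every step of the stage.

2. *Passage to the next stage.* Suppose that stage $j$ ends. The first iterate after it still has $y_k\le\tau$ for $k>j$. By (19) and (20), this iterate belongs to stage $j+1$ and has $y_j>0.4$. Thus (22) holds for $j+1$, and the index $j$ was selected during stage $j$.

At the first such selection, $w_j=\eta_j$ and (21) holds. At that moment

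$$S_k\le1.011\,\eta_j^{q/p}\quad\text{for all }k.\tag{24}$$

Let $q=p$. Then (21) and (24) give $w_{j+1}\le0.97\eta_j$ and $w_{j+4}\le7\eta_j$. By part 1, these bounds persist to the end of the stage, and

$$0.9\eta_j\le\eta_{j+1}\le0.97\eta_j.$$

At the start of stage $j+1$ we therefore have

$$w_k\ge0.9\eta_{j+1}\ \ (j+1<k\le K),\qquad w_{j+3}\le8\eta_j\le9\eta_{j+1},\qquad w_{j+4}\le7\eta_j\le8\eta_{j+1}.$$

This is (23) for $j+1$.

Let $q>p$. Then (21) and (24) give $\eta_{j+1}\le1.02\eta_j^{q/p}$. Since $\eta_j\le r^{-p}$, for large $r$ this implies $\eta_{j+1}\le\eta_j^\theta$, where $\theta=(1+q/p)/2>1$.

The induction is complete. If stage $J$ is reached, then

$$\eta_J\le0.97^{J-1}\quad(q=p),\qquad\eta_J\le r^{-p\theta^{J-1}}\quad(q>p).\tag{25}$$

3. *The number of steps.* Suppose that the index $K+1$ is selected in one of the stages $1,\dots,J$. Then $G_K=(1+o(1))\zeta$ by (21), while $G_{K+1}\le4\tau$ by (16). Comparing the two scores gives $y_K\le y_{K+1}$, and so $G_{K+1}\le4y_{K+1}$.

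By (17) and (18), it follows that $\gamma_sg_{K+1}\le y_{K+1}/2$. The step therefore increases $1/y_{K+1}$ by at most one. Throughout these stages,

$$1/y_{K+1}^s\le1/\tau+s.$$

Before stage $J$ can end, (24) must hold with $j=J$. Since $\lambda_{K+1}\ge y_{K+1}$ and $G_{K+1}\ge y_{K+1}/2$, we then have $y_{K+1}^{1+p}\le3\eta_J$. This requires

$$s\ge(3\eta_J)^{-1/(1+p)}-1/\tau.$$

By (25), the right-hand side exceeds the number of steps in the theorem for a suitable $c>0$. Until stage $J$ ends we have $\psi>K/3$, and hence $E_s/E_0\ge2/3-o(1)$. ∎

The lower bound is not tied to the linear factor in (6). By Lemma 4.2(a), the mirror step $\lambda_k\mapsto\lambda_ke^{-\gamma g_k}$ with $\gamma\le1/L$ has the form (6), with a stepsize satisfying (18). Its Kullback-Leibler length is $(1+o(1))\gamma^2\lambda_kg_k^2/2$. Selecting the longest such step is thus a $(1/2,1/2)$-greedy rule on these problems, and Theorem 4.2 applies to it.

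The results can be summarized as follows:

- (a) for the stepsizes of Theorem 3.2, the weak dependence on the initial point observed in [P] holds for the simultaneous algorithm on every problem (1);
- (b) for $\gamma\le1/(1+\rho)$, a $(p,q)$-greedy rule has a worst-case bound polynomial in the parameter $N$ of Theorem 4.1 if and only if $q<p$;
- (c) in particular, none of these rules that ignores the sign of the derivative is polynomial.

We have not found the exact stepsize threshold between $1/(1+\rho)$ and $2/\rho$. We also leave open a polynomial bound for all stepsizes of Theorem 3.1, and upper bounds matching Theorem 4.2.

## Appendix

**1. Proof of lemma 3.1.** Let $U_n(v)=\ln(A_n/X_n(v))$. For $\sigma_n\ge0$ it equals $v+\ln(1+\sigma_ne^{-v})$. For $\sigma_n<0$ it is concave and vanishes at zero. In both cases $U_n(v)/v$ is nonincreasing. Therefore

$$X_n((1+t)v)\ge X_n(v)^{1+t}A_n^{-t},\qquad t\ge0,\tag{26}$$

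and the opposite inequality holds for $-1\le t\le0$.

For $-1\le t\le0$, Hölder's inequality now gives

$$F_k((1+t)\lambda)\le F_k(\lambda)^{1+t}e^{-\rho t}.$$

For $t\ge0$ this inequality is reversed, as is seen by applying it at the point $(1+t)\lambda$ with the factor $1/(1+t)$.

Let $\lambda\ge0$ and $\lambda_k'=(1+\theta_k)\lambda_k$ with $\theta_k\ge-1$. Jensen's inequality with the weights $t_{kn}\lambda_k/v_n$ yields

$$h_n(v_n')-h_n(v_n)\le-\sum_kt_{kn}\lambda_k\int_0^{\theta_k}X_n((1+t)v_n)\,dt.$$

If $v_n=0$, both sides vanish. Summing over $n$, we obtain

$$\sum_n\bigl(h_n(v_n')-h_n(v_n)\bigr)\le-\sum_k\lambda_k\int_0^{\theta_k}F_k(\lambda)^{1+t}e^{-\rho t}\,dt.\tag{27}$$

Take $\theta_k=-\gamma g_k$ on $I$ and $\theta_k=0$ elsewhere. Then $\phi$ decreases by at least $\sum_{k\in I}\lambda_kd_k$, where

$$d_k=\int_0^{-\gamma g_k}\bigl(F_k^{1+t}e^{-\rho t}-1\bigr)\,dt.$$

If $a=-g_k\ge0$, then, using $\rho\le1/\gamma$,

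$$d_k\ge\int_0^{\gamma a}\bigl((1+a)e^{-t/\gamma}-1\bigr)dt=\gamma\int_0^ate^{-t}dt\ge\gamma\Bigl(1-\frac2e\Bigr)\min\{1,a^2\}.$$

If $0<g_k<1$, then $F_k\le e^{-g_k}$, and so $F_k^{1-t}e^{\rho t}\le e^{-g_k+t/\gamma}$ for $0\le t\le\gamma g_k$. Hence

$$d_k\ge\gamma\int_0^{g_k}(1-e^{-t})\,dt\ge\gamma g_k^2/3.$$

Both bounds imply (9). ∎

**2. Proof of lemma 3.2.** Write $g^*=g(\lambda^*)$, $v^*=T^\top\lambda^*$, and

$$D_n=h_n(v_n)-h_n(v_n^*)+x_n^*(v_n-v_n^*)\ge0.$$

By (4), $E=\langle\lambda,g^*\rangle+\sum_nD_n$.

Let $\mathcal N$ be any set of indices $n$ for which $x_n\ge x_n^*$. Put $\tilde v_n=v_n^*$ on $\mathcal N$ and $\tilde v_n=v_n$ elsewhere. Let $\tilde x_n=X_n(\tilde v_n)$ and $\tilde F=T\tilde x\le F$. We prove that, if $\gamma\rho\max_k\tilde F_k\le1$, then

$$\frac{\Delta V}\gamma\le\sum_{n\in\mathcal N}v_n(x_n-x_n^*)-\langle\lambda,g^*\rangle-\sum_{n\notin\mathcal N}D_n.\tag{28}$$

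Apply (27) at $\lambda^*$ with $\theta_k=-\rho^{-1}\ln\tilde F_k\ge-1$, recalling that $F_k(\lambda^*)=1$ whenever $\lambda_k^*>0$. Bound each $h_n(v_n')$ from below by the tangent at $\tilde v_n$. This gives

$$\frac1\rho\sum_k\lambda_k^*\bigl(\tilde F_k\ln\tilde F_k-\tilde F_k+1\bigr)\le\sum_{n\notin\mathcal N}\bigl[(x_n-x_n^*)(v_n^*-v_n)-D_n\bigr].\tag{29}$$

Next, for $0<f\le1/(\gamma\rho)$,

$$\ln(1+\gamma(f-1))\ge\gamma(f-1)-\frac\gamma\rho(f\ln f-f+1).\tag{30}$$

Indeed, the two sides and their first derivatives agree at $f=1$. The required inequality between the second derivatives is $\gamma\rho f\le(1+\gamma(f-1))^2$. It is clear for $f\ge1$. For $f\le1$ its right-hand side is at least $f$, because $\gamma\le1/2$.

We have

$$\Delta V=\gamma\langle\lambda,F-1\rangle-\sum_k\lambda_k^*\ln(1+\gamma(F_k-1)).$$

Replace $F_k$ by $\tilde F_k$ in the logarithm, and apply (30) and (29). Then (28) follows from the identities

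$$\langle\lambda,F-1\rangle=\sum_nv_n(x_n-x_n^*)-\langle\lambda,g^*\rangle,\qquad\langle\lambda^*,\tilde F-1\rangle=\sum_{n\notin\mathcal N}v_n^*(x_n-x_n^*).$$

The choice $\mathcal N=\emptyset$ proves (a).

For (b), take $\mathcal N=\{n:x_n\ge4x_n^*,\ x_n\ge A_ne^{-\rho}\}$. Then $\tilde x_n\le4x_n^*+A_ne^{-\rho}$ for all $n$, so $\tilde F_k\le5$ and (28) applies. For $n\in\mathcal N$, inequality (26) gives $X_n((1+t)v_n)\ge x_ne^{-\rho t}$. Therefore

$$D_n=\int_{v_n}^\infty(X_n(v)-x_n^*)_+\,dv\ge\frac{v_n}\rho\Bigl(x_n-x_n^*-x_n^*\ln\frac{x_n}{x_n^*}\Bigr)\ge\frac{v_n(x_n-x_n^*)}{2\rho}.$$

Thus the right-hand side of (28) is at most $2\rho\sum_nD_n\le2\rho E$. ∎

**3. Proof of lemma 4.1.** We first study $Q$. By (14), $|\alpha_d|\le2.05$ and $\sum_d|\alpha_d|\le5$. Let $P_d=c_0+\dots+c_d$. In power series modulo $z^K$,

$$\sum_d\alpha_dz^d=(1-z)^2\sum_dP_dz^d.$$

The sequence $(P_d)$ is $(1,-0.05,0.05,0.15,0,-\zeta,-2\zeta,\dots)$ for $q=p$, and $(1,0,-\zeta,-2\zeta,\dots)$ for $q>p$. In both cases $\sum_{d\ge1}|P_d|\le0.3$. By the geometric series, the nonconstant coefficients of $(\sum_dP_dz^d)^{-1}$ have absolute sum at most $3/7$.

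The coefficients $\mu_d$ of $(\sum_d\alpha_dz^d)^{-1}$ consequently satisfy

$$\mu_0=1,\qquad\tfrac12\le\mu_d-\mu_{d-1}\le\tfrac32,\tag{31}$$

and

$$y_k=\sum_{i=k}^K\mu_{i-k}(1+\xi_i),\qquad k\in\overline{1,K}.\tag{32}$$

Thus the affine map $y\mapsto(\xi,u,y_K+y_{K+1})$ and its inverse have polynomially bounded coefficients. The eigenvalues of $\nabla^2Q$ lie between two fixed powers of $K$.

For $k\in\overline{1,K}$, with $[k=K]$ denoting an indicator, the derivatives are

$$\frac{\partial Q}{\partial y_0}=\frac{K^5u}\tau,\qquad\frac{\partial Q}{\partial y_k}=\sum_{i=1}^k\alpha_{k-i}\xi_i+3Ku+[k=K](y_K+y_{K+1}).\tag{33}$$

Define $\bar y$ by $u=0$, $\xi_i=0$ for $i<K$, $y_K=1/2$ and $y_{K+1}=0$. By (32), $1/2\le\bar y_k=O(K^2)$ for $k\in\overline{1,K}$, and $\bar y_0=\tau(1-O(1/K))$. All partial derivatives of $Q$ vanish at $\bar y$ except the last one, which is $1/2$. Hence $\bar y$ minimizes $Q$ on the orthant, and $Q(\bar y)=1/4$.

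Now write $Q=\frac12\sum_n\beta_nl_n(y)^2$. Here the $l_n$ are the $2K$ functions $u\pm\xi_i$, with weights $\beta_n=1/2$, and the function $y_K+y_{K+1}$, with weight one. Their coefficients $a_{kn}=\partial l_n/\partial y_k$ are nonnegative, because $|\alpha_d|<3$.

Put $B_k=\sum_n\beta_na_{kn}$ and $B=1+\max_kB_k$. For a small $\delta>0$, add the $r$ functions $l_n=\delta y_k$ with weights $(B-B_k)/\delta$. There are now $3r-3$ functions, and $\sum_n\beta_na_{kn}=B$ for every $k$.

Fix $\sigma>-1$ corresponding to the chosen entropy type, and let $X(v)=(1+\sigma)/(e^v+\sigma)$. Define

$$t_{kn}=r\tau\delta\,a_{kn},\qquad X_n(v)=\frac{\beta_n}{r\tau\delta B}\,X\bigl(v+\delta l_n(0)\bigr).$$

These functions have the form (2), with $\sigma_n=\sigma e^{-\delta l_n(0)}$. For $\delta\le K^{-5}$ we have $\sigma_n=\sigma+o(1)>-1$ and $\rho=O(1)$. The added columns give $\operatorname{rank}T=r$, so $\phi$ is strictly convex.

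Since $v_n+\delta l_n(0)=\delta l_n(y)$,

$$g_k=\frac1B\sum_n\beta_na_{kn}\bigl(1-X(\delta l_n(y))\bigr).$$

This gives the representation in (b), with

$$\omega=\frac\delta{(1+\sigma)B},\qquad\psi=\sum_n\beta_n\chi(l_n),\qquad\chi(l)=\frac{1+\sigma}\delta\int_0^l\bigl(1-X(\delta t)\bigr)\,dt.$$

Here $\chi(0)=\chi'(0)=0$, and $\chi''(l)=1+O(\delta|l|)$ when $\delta|l|$ is small. Each added term equals $\frac12(B-B_k)\delta y_k^2(1+o(1))$.

On the cube, therefore, $\psi-Q$ and its first two derivatives are $O(\delta K^{C_1})$, with $C_1$ independent of $\delta$. Take $\delta=K^{-C_2}$ with a sufficiently large constant $C_2$. The approximation in (b) follows. So does (16), because

$$G_{K+1}=\chi'(y_K+y_{K+1})+(B-B_{K+1})\chi'(\delta y_{K+1}).$$

By the strong convexity of $Q$, the minimizer of $\psi$ on the cube is within $O(\delta K^{C_3})$ of $\bar y$, with $C_3$ independent of $\delta$. It avoids the upper faces of the cube, so it minimizes $\psi$ on the orthant. For large $C_2$ it inherits the polynomial bounds on the positive coordinates, on the last partial derivative and on the Hessian.

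Together with (5), $\psi(y^0)=K/2+o(1)$ and $h_n\le A_n$, this proves (a). Finally, $\partial^2Q/\partial y_0^2=K^9/\tau^2$, while $\partial^2Q/\partial y_k^2=O(K)$ for $k\ge1$. Since $\lambda_k\,\partial^2\phi/\partial\lambda_k^2=\omega y_k\,\partial^2\psi/\partial y_k^2$, we obtain (c). ∎

**4. Proof of lemma 4.2.** (a) Let $y>0$ and $Q(y)\le K$. Then $|u|\le\sqrt2$, $\|\xi\|\le\sqrt{2K}$ and $y_K+y_{K+1}\le\sqrt{2K}$. By (31)–(33),

$$y_k=O(K^2),\quad G_k=O(K)\quad(k\ge1);\qquad y_0=\tau(1+O(1/K)),\quad G_0=O(K^5/\tau).$$

With (17), this gives $|g_k|/L=O(K^{-4})$ for every $k$. A step from $y$ therefore stays in the cube. Along it,

$$\gamma_s\lambda_k\frac{\partial^2\phi}{\partial\lambda_k^2}\le\frac32+o(1)<2,$$

so $\psi$ does not increase. By induction, all iterates satisfy $Q\le\psi(y^0)+\tau\le K$.

(b) We have $\xi_i=-1+O(\tau)$ for $i>j$, and $\xi_j=y_j-1+O(\tau)$. Hence

$$2\psi=K-j+\sum_{i\le j}\xi_i^2+Ku^2+o(1),\tag{34}$$

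which implies (20).

(c) We first show that $y_k\ge0.1$ for $1\le k<j$. By (19) and (34), $\sum_{i\le j}\xi_i^2\le1.26$. Put $d=j-k$ and $\Sigma=\mu_0+\dots+\mu_d\ge2.5$. By (31), $\mu_d\le2.5\mu_{d-1}$, so $\Sigma\ge1.4\mu_d$ and

$$\mu_0^2+\dots+\mu_d^2\le\mu_d\Sigma\le\Sigma^2/1.4.$$

Applying the Cauchy-Schwarz inequality in (32) gives

$$y_k\ge\Sigma\bigl(1-\sqrt{0.9}\bigr)-o(1)\ge0.1.$$

As before, divide the scores by $\omega$. The selected multiplier is at most $2/r$ and its index is positive, so its score is $O(K)$. By the greedy rule, all scores are $O(K)$.

For $1\le k<j$ we have $\lambda_k\ge0.1/(r\tau)\ge1$, and therefore

$$G_k=O\bigl(K(r\tau)^p\bigr)=O(K^{-29}).$$

Also $1/(2r)\le\lambda_0\le1$, so $G_0=O(K^{1+q})$ and $u=O(K^{-34})$. By (33), $\sum_{i\le k}\alpha_{k-i}\xi_i=O(K^{-29})$ for $1\le k<j$. Inverting this triangular system with the help of (31), we get

$$\xi_i=O(K^{-27}),\qquad i<j.$$

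Now (34) and the left inequality of (19) give $\xi_j^2\ge1/4-o(1)$. By (33), $|G_j|\ge0.4$. Since $S_j=O(K)$, it follows that $\lambda_j=O(K^{1/p})$, and so $y_j=O(K^{-29})$. Thus $\xi_i=-1+O(K^{-29})$ for all $i\ge j$.

Substitution into (33) yields

$$G_k=-\sum_{i=j}^k\alpha_{k-i}+O(K^{-27})=-c_{k-j}+O(K^{-27}),\qquad k\in\overline{j,K}.$$

Since $|c_d|\ge\zeta$ for all $d$, this is (21). ∎
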